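\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\title{\bf The Exact Limit of Sparsity Pattern Detection\\ for Nearly Flat Quadratic Surfaces on Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_1$ norm regularized quadratic surface support vector machine has two goals: to return a hyperplane on linearly separable data, and to detect the sparsity pattern of the Hessian. We determine how well any method can meet the second goal, and show that the first goal rules out meeting it optimally. We consider $m$ standard Gaussian points in $\R^n$, labeled without noise by a centered paraboloid with unit linear part, where $m$ is polynomial in $n$ and polynomially larger than $n$. Let
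\[
\theta_*=\frac{2\sqrt{2\pi}}{J}\,\frac{\sqrt{n\log n}}{m},\qquad J=\int_\R\frac{\varphi^2}{\Phi(1-\Phi)}\approx1.806 .
\]
No method consistently locates a single Hessian entry of size $t\theta_*$ if $t<1$. If $t>1$, one procedure consistently locates all nonzero entries when they are at least $t\theta_*$ in size and the Hessian has Frobenius norm $O(\theta_*)$. A polynomial time procedure comes within a constant factor. In contrast, the data remain linearly separable until the Frobenius norm is of order $n/m$. Every method that reduces to the linear SVM therefore needs a signal larger by a factor of order at least $\sqrt{n/\log n}$.
\end{abstract}

\noindent\textbf{\textit{Keywords.}} quadratic surface support vector machines, sparsity pattern, minimax lower bound, linear separability, cavity method

\section{Introduction}

A classifier is often used to explain data as well as to label them. When the separating surface is quadratic, the nonzero entries of its Hessian indicate which features interact. It is then natural to ask how weak an interaction can be before it becomes impossible to find.

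The support vector machine (SVM) \cite{CV} was extended to quadratic surfaces, without kernels, by Dagher \cite{Dagher} and Luo et al.\ \cite{Luo}. Mousavi, Gao, Han and Lim \cite{MGHL} added an $\ell_1$ penalty on the Hessian. They proved that a large penalty makes their model coincide with the SVM on linearly separable data, and they argued that a large penalty also captures a sparse generating Hessian. Variants with universum data and with $\ell_0$ constraints followed \cite{MMHG,MZG}. To our knowledge, this line of work gives no bound on the size of the entries that can be detected.

Such bounds are known when the labels are noisy. Interaction selection has been analyzed for quadratic discriminant analysis \cite{FKLZ,JWL}, and sharp detection boundaries are available for sparse regression \cite{ITV}. The relevant scale in these problems is $\sqrt{\log n/m}$, where $n$ is the dimension and $m$ the sample size. For noiseless labels, Stojanovic et al.\ \cite{SDY} showed that the test error of the maximum $\ell_1$-margin classifier does not adapt to sparsity; this is a limitation of one method. Halfspace testers \cite{BBBY,Harms} recognize a constant amount of nonlinearity from about $\sqrt n$ examples, so it is known that a linearly separable sample can reveal nonlinearity. They do not locate it.

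Lower bounds for noiseless labels are delicate, because a single label can exclude a surface outright. The only obstacle to detection is that the linear part of the surface is unknown. We show that this obstacle has the same effect as Gaussian noise of an explicit size, proportional to $n/m$. Our setting is that of standard Gaussian features, centered paraboloids, and $n^{1+\nu}\le m\le n^{1/\nu}$ for a fixed $\nu>0$. With $\theta_*\approx2.78\sqrt{n\log n}/m$ as in the abstract, the contributions are the following.

\begin{enumerate}
\item[(1)] We find the threshold for pattern detection, including its constant. For $t<1$, every method locates an entry of size $t\theta_*$ with worst-case probability at most $t^2+o(1)$ (Theorem \ref{thm:lower}). For $t>1$, the pattern can be found with probability tending to one if its entries are at least $t\theta_*$ in size and the Frobenius norm is $O(\theta_*)$ (Theorem \ref{thm:upper}). The procedure that attains the constant is not efficient.

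\item[(2)] We show that reduction to the SVM is incompatible with optimal detection. Every method with this property, including the model of \cite{MGHL} with a large penalty, returns the zero Hessian up to Frobenius norm of order $n/m$ (Theorem \ref{thm:sep} and Corollary \ref{cor:blind}). On the same data, when $m\ge n^{5/4}$, one SVM followed by averaging and thresholding recovers patterns with as many as order $n/\log n$ entries, provided each is a large enough multiple of $\theta_*$ (Theorem \ref{thm:fast}).
\end{enumerate}

The integral $J$ also gives the Bayes error $0.442\,n/m$ of the perceptron. That learning curve was computed by Opper and Haussler \cite{OH} with the replica method, and was established for fixed $m/n$ by Barbier et al.\ \cite{BKMMZ}. We need the associated Fisher information for $m/n\to\infty$, and we derive it from scratch. The derivation uses the cavity method \cite{Mezard} together with log-concavity, as in \cite{ST}. The upper bound uses cross-fitting \cite{CCD}.

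Section \ref{sec:prelim} collects standard tools. Section \ref{sec:models} describes the data and the models. Section \ref{sec:main} contains the main results, and Section \ref{sec:conc} summarizes them. The two longest proofs are placed in the appendices.

\section{Notations and Preliminaries}\label{sec:prelim}

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\varphi_0=\varphi(0)$. The Euclidean norm is $|\cdot|$ and the Frobenius norm is $\|\cdot\|_F$. Logarithms are natural. The positive constants $c,C$ may change from line to line and may depend on parameters that are held fixed. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as the dimension grows, uniformly over the surfaces under consideration.

\subsection{Gaussian and Log-Concave Measures}

We use the following standard facts; see \cite{BLM} for the first three.

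\begin{itemize}
\item[(F1)] A polynomial $p$ of degree at most two in Gaussian variables satisfies $\|p\|_{L^l}\le(l-1)\|p\|_{L^2}$ for $l\ge2$. In particular, it has exponential tails.

\item[(F2)] For a smooth positive function $V$ of a standard Gaussian vector,
$\Ent V:=\E[V\log(V/\E V)]\le\frac12\E[|\nabla V|^2/V]$.

\item[(F3)] Let $\xi_1,\dots,\xi_N$ have norms at most $C_1$ and mutual distances at least $c_1$, and let $z$ be standard Gaussian. Then $\max_l\xi_l^Tz\ge c\sqrt{\log N}$ with probability at least $1-N^{-c}$, where $c=c(c_1,C_1)$. This combines Sudakov's inequality with Gaussian concentration.

\item[(F4)] If a probability measure has a log-concave density with respect to $N(0,\Sigma)$, then $\Var F\le\E[\nabla F^T\Sigma\nabla F]$ under that measure, and its linear images are log-concave \cite{BL}.

\item[(F5)] If log-concave densities on $\R$ converge weakly to a nondegenerate Gaussian law, then they converge uniformly and in $L^1((1+|x|)\,dx)$ \cite[Proposition 2]{CuS}.

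\item[(F6)] Let $Z\in\R^{m\times d}$, $G\in\R^m$ and $H\in\R^d$ have independent standard Gaussian entries, and let $k_i\ge0$. Gordon's inequality, in the form given in \cite{TOH}, implies for every $T$ that
\[
\Pp\Big(\min_{|\alpha|=1}\Big[|Z^T\alpha|+\sum_ik_i|\alpha_i|\Big]<T\Big)\le2\,\Pp\Big(|H|-\Big[\sum_i(|G_i|-k_i)_+^2\Big]^{1/2}\le T\Big).
\]
\end{itemize}

\subsection{The Hard Margin SVM}

The \emph{homogeneous SVM} minimizes $|u|^2$ subject to $y_iu^Tx^{(i)}\ge1$ for all $i$. The classical leave-one-out bound \cite{Vapnik} does not require the underlying distribution to be separable.

\begin{lemma}\label{lem:loo}
For $m$ independent examples from any distribution on $\R^n\times\{\pm1\}$, the test error of the homogeneous SVM satisfies $\E[\mathrm{err}\cdot\one\{\text{feasible}\}]\le(n+1)/(m+1)$.
\end{lemma}

\begin{proof}
Among $m+1$ examples, call $i$ exceptional if the other constraints are feasible and their solution violates constraint $i$. If all $m+1$ constraints are feasible, then some $n$ or fewer of them have the same solution, by the KKT conditions and Carath\'eodory's theorem. Otherwise some $n+1$ or fewer are infeasible, by Helly's theorem. In both cases this subset contains every exceptional index. The claim follows by exchangeability.
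\end{proof}

\section{Quadratic Surface Models and the Detection Problem}\label{sec:models}

\subsection{Training Data Set}

Throughout Section \ref{sec:main} we make two assumptions.

\begin{itemize}
\item[(A1)] The points $x^{(1)},\dots,x^{(m)}$ are independent $N(0,I_n)$ vectors, and $y_i=\sign f(x^{(i)})$, where
\[
f(x)=b^Tx+h(x),\qquad h(x)=\tfrac12(x^TWx-\tr W),\qquad |b|=1,\quad W=W^T,\quad Wb=0 .
\]
\item[(A2)] For a fixed $\nu\in(0,\frac12)$, we have $n^{1+\nu}\le m\le n^{1/\nu}$.
\end{itemize}

Thus the surface $f=0$ is a paraboloid with axis $b$, centered so that $\E f=0$. An example is $x_1+\theta x_2x_3=0$. Some condition relating $W$ and $b$ is unavoidable: for small $\theta$, the polynomials $x_1$ and $x_1(1+\theta x_2)$ give the same labels. A lower bound under (A1) holds for every larger class of surfaces.

We put $P=I-bb^T$ and write $x=sb+x'$ with $s=b^Tx$ and $x'=Px$. Then $h(x)=h(x')$ is even in $x'$ and independent of $s$. Moreover,
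\begin{equation}\label{eq:h}
\E h=0,\qquad \E h^2=\tfrac12\|W\|_F^2,\qquad \Cov(h,x'_jx'_k)=W_{jk}.
\end{equation}
The scales of the problem are
\[
\omega=\frac nm,\qquad \sigma_*=\frac{\omega}{\varphi_0J},\qquad \theta_*=2\sigma_*\sqrt{\frac{\log n}{n}},\qquad\text{where } J=\int_\R\frac{\varphi(u)^2}{\Phi(u)\Phi(-u)}\,du .
\]

\begin{definition}
Let $\mathcal P(\theta,\varepsilon)$ be the set of pairs $(W,b)$ as in (A1) such that $\|W\|_F\le\varepsilon$ and every nonzero entry of $W$ has absolute value at least $\theta$. The \emph{optimal detection probability} is
\[
\mathsf D(\theta,\varepsilon)=\sup_{\hat S}\ \inf_{(W,b)\in\mathcal P(\theta,\varepsilon)}\Pp(\hat S=\supp W),
\]
where $\hat S$ ranges over all possibly randomized functions of the data.
\end{definition}

\subsection{Models That Reduce to the SVM}

The hard margin model of \cite{MGHL} is
\begin{equation}\tag{L1-QSSVM}\label{eq:l1}
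\begin{aligned}
\min_{W,b,c}\quad&\sum_{i=1}^m|Wx^{(i)}+b|^2+\lambda\sum_{j\le k}|W_{jk}|\\
\text{s.t.}\quad&y_i\big(\tfrac12x^{(i)T}Wx^{(i)}+b^Tx^{(i)}+c\big)\ge1,\qquad i=1,\dots,m .
\end{aligned}
\end{equation}
We say that a method \emph{reduces to the SVM} if it returns the zero Hessian on almost every linearly separable data set containing both classes. By \cite[Theorem 4.6]{MGHL}, the zero Hessian is optimal in \eqref{eq:l1} on such data once $\lambda$ exceeds a data-dependent bound. For $m>n$ the objective is almost surely strictly convex in $(W,b)$ \cite[Theorem 4.4]{MGHL}, so no other Hessian is optimal. Hence \eqref{eq:l1} with large $\lambda$ reduces to the SVM.

\subsection{An Auxiliary Perceptron}\label{sec:aux}

Both of our sharp bounds rest on a model that describes a hyperplane near a known one, magnified so that the uncertainty is of order one. Let $d\to\infty$ and $\kappa=d^{-2}$. Let
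\[
\xi\sim N(0,I_d/d),\qquad z_i\sim N(0,I_d),\qquad\eta_i\sim N(0,1),\qquad g_i\sim\gamma\qquad(i=1,\dots,m)
\]
be independent. The density $\gamma$ depends on $d$. We assume that $(m/d)\gamma$ is uniformly bounded and converges pointwise to a constant $a\in(0,\infty)$. The observations are the triples $(g_i,z_i,y_i)$, where
\[
y_i=\sign(g_i+\xi^Tz_i+\kappa\eta_i).
\]
The noise $\kappa\eta_i$ serves only to make the likelihood
\[
V(g_1,\dots,g_m)=\E_\xi\prod_{i=1}^m\Phi\big(y_i(g_i+\xi^Tz_i)/\kappa\big)
\]
smooth and positive. Let $V_{-i}$ be the same expression without the $i$th factor. Let $\rho_i$ be the density of $\xi^Tz_i+\kappa\eta_i$ given $z_i$ and the other $m-1$ observations. Neither depends on $g_i$, and
\begin{equation}\label{eq:cavity}
\partial_iV=y_i\,V_{-i}\,\rho_i(-g_i).
\end{equation}
Put $A_i=|\partial_iV|/V$. Write $\E_g$ and $\Pp_g$ for conditioning on $g_m=g$, and let $\hat\xi$ be the posterior mean of $\xi$.

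\begin{proposition}\label{prop:aux}
Let $\sigma_a$ be the positive root of $\sigma^2+aJ\sigma=1$.
\begin{itemize}
\item[(a)] For large $d$ and all $g$, we have $\E_gA_m^3\le Ce^{-c|g|}$. Moreover, $\int_\R\E_gA_m^2\,dg\to J/\sigma_a$.
\item[(b)] If $g$ is fixed and $h_d\to0$ in probability, then $\rho_m(-g+h_d)/\rho_m(-g)\to1$ in probability.
\item[(c)] $|\hat\xi-\xi|\to\sigma_a$ in probability.
\end{itemize}
\end{proposition}

\begin{proof}
See Appendix \ref{app:aux}.
\end{proof}

\section{Limits of Sparsity Pattern Detection}\label{sec:main}

We first find the scale at which the data stop being linearly separable. We then prove the lower bound for arbitrary methods, and finally give two procedures that match it.

\subsection{The Cost of Reducing to the SVM}

Separability thresholds for logistic labels were found by Cand\`es and Sur \cite{CS}. Our labels may depend on many directions, so we use an inequality that holds for all labelings at once.

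\begin{theorem}[Linear separability]\label{thm:sep}
There are absolute constants $c_*\in(0,1)$ and $C$ with the following properties.
\begin{itemize}
\item[(a)] If $\|W\|_F\le c_*\omega$, then w.h.p.\ a hyperplane through the origin separates the data.
\item[(b)] If $0<\|W\|_F\le c_*$, then the data are linearly separable with probability at most $C\omega/\|W\|_F$.
\end{itemize}
Here (A2) may be weakened to $m\ge n$.
\end{theorem}

\begin{proof}
Put $\varepsilon=\|W\|_F$.

(a) Let $d=n-1$ and $r=d/(100m)$. Let $s_i=b^Tx^{(i)}$, and let $Z\in\R^{m\times d}$ have rows $Px^{(i)}$, written in an orthonormal basis of $b^\perp$. We apply (F6) given the $s_i$, with $k_i=|s_i|/(2r)$. The sum $\sum_i(|G_i|-k_i)_+^2$ has mean at most $\frac43\varphi_0\,mr\,\E|G_1|^3\le d/100$ and variance $O(d)$. Hence, w.h.p.,
\[
r|Z^T\alpha|+\tfrac12\sum_i|s_i||\alpha_i|\ \ge\ \tfrac12r\sqrt d\,|\alpha|\qquad\text{for all }\alpha\in\R^m .
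\]
The left side is the support function of the compact convex set
\[
\mathcal C=\{Z\xi+e:\ |\xi|\le r,\ |e_i|\le|s_i|/2\text{ for all }i\}.
\]
So $\mathcal C$ contains the centered ball of radius $r\sqrt d/2$.

Define $\beta_i=2y_i|s_i|$ if $y_i\ne\sign s_i$, and $\beta_i=0$ otherwise. A disagreement requires $|s_i|\le|h(x^{(i)})|$. By (F1), $|\beta|^2$ therefore has mean at most $Cm\varepsilon^3\le Cc_*^3n^3/m^2$ and variance at most $Cm\varepsilon^5\le Cn^5/m^4$. If $c_*$ is small, then $|\beta|\le r\sqrt d/2$ w.h.p. Writing $\beta=Z\xi+e$ as in the definition of $\mathcal C$ gives
\[
y_i\big(s_i+(Z\xi)_i\big)=|s_i|-y_ie_i\ge|s_i|/2>0\qquad\text{for all }i.
\]

(b) By Lemma \ref{lem:loo}, applied to the vectors $(x^{(i)},1)$, it suffices to show that every affine classifier has error at least $c\varepsilon$. If its coefficient of $s$ is not positive, its error is at least $\E\Phi(-|h|)\ge c$. Otherwise it equals $\sign(s+\ell(x'))$ with $\ell$ affine, and its error is $\E|\Phi(h)-\Phi(\ell)|$. Since $h$ is orthogonal to affine functions, $\|h-\ell\|_{L^2}\ge\varepsilon/\sqrt2$. The Paley--Zygmund inequality and (F1) give $\Pp(|h-\ell|\ge\varepsilon/2)\ge c$, while $\Pp(|h|>1)\le c_*^2$. For small $c_*$, the error is at least $(c/2)\varphi(2)\varepsilon/2$.
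\end{proof}

\begin{corollary}\label{cor:blind}
If $\|W\|_F\le c_*n/m$, then w.h.p.\ every method that reduces to the SVM returns the zero Hessian. This applies to \eqref{eq:l1} for all sufficiently large $\lambda$.
\end{corollary}

In particular, the sparsity statement in \cite[Section 4.3]{MGHL} cannot be read as a guarantee that the support of the generating Hessian is recovered.

\subsection{A Lower Bound for All Methods}

\begin{theorem}[Lower bound]\label{thm:lower}
For every fixed $t\in(0,1)$,
\[
\limsup_{n\to\infty}\mathsf D(t\theta_*,2\theta_*)\le t^2 .
\]
The bound already holds for Hessians with a single symmetric pair of nonzero entries. Here (A2) may be weakened to $m/n\to\infty$.
\end{theorem}

\begin{proof}
\emph{Step 1: the prior.} Fix $a>0$. Let $N=\lfloor n/\log n\rfloor$, $d=n-1-2N$ and $r=ad/(m\varphi_0)$, so that $r\to0$. Write the coordinates of $x$ as $(rg,z,u,v)\in\R\times\R^d\times\R^N\times\R^N$. Draw $\xi\sim N(0,I_d/d)$ and a uniform pair $(j,k)\in\{1,\dots,N\}^2$, and label the points by the sign of
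\[
g+\xi^Tz+\vartheta u_jv_k,\qquad\vartheta=t\theta_*\sqrt{1+4r^2}\,/\,r .
\]
Note that $\vartheta\to0$. When $|\xi|\le2$, which holds w.h.p., a positive multiple of this polynomial belongs to $\mathcal P(t\theta_*,2\theta_*)$ for large $n$. So it suffices to bound the probability of identifying $(j,k)$ under this prior.

The density of $g$ is $r\varphi(rg)\le ad/m$. Adding independent noise $\kappa\eta_i$ before taking signs therefore changes some label with probability $O(d\kappa)=o(1)$. We add this noise, and denote by $\Pp_{jk}$ the resulting law of the data given $(j,k)$.

\emph{Step 2: a common reference law.} Fix $(j,k)$. From now on $u,v\in\R^m$ denote the $j$th column of the $u$-block and the $k$th column of the $v$-block of the sample. Put $g_i'=g_i+\vartheta u_iv_i$. Under $\Pp_{jk}$, the triples $(g_i',z_i,y_i)$ follow the model of Subsection \ref{sec:aux} with limit $a$. The probability of the labels given all features is $V=V(g')$, and we evaluate $A_i$ and $\rho_i$ at $g'$.

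Let $\mathbb Q$ be the law with the same features and with label probabilities $\E_{u,v}V$. It does not depend on $(j,k)$. With $V_1=\E_vV$, the chain rule for entropy gives
\begin{equation}\label{eq:kl}
\mathrm{KL}(\Pp_{jk}\,\|\,\mathbb Q)=\E_{g,z}\sum_y\big(\E_u\Ent_vV+\Ent_uV_1\big).
\end{equation}
We use two observations to bound the right side. First, the joint density of $(g_m',u_m,v_m)$ is at most $(ad/m)\varphi(u_m)\varphi(v_m)$. Second, given these three variables, the law of $(A_m,\rho_m)$ depends only on $g_m'$.

\emph{Step 3: the main term.} Since $|\partial V/\partial v_i|=\vartheta|u_i|A_iV$, fact (F2) and Proposition \ref{prop:aux}(a) bound the first term of \eqref{eq:kl} by
\[
\tfrac12\vartheta^2m\,\E[u_m^2A_m^2]\le\tfrac12\vartheta^2ad\int\E_gA_m^2\,dg=\tfrac12\vartheta^2d\,\big(aJ/\sigma_a+o(1)\big).
\]

\emph{Step 4: the second term is negligible.} Let $B_i=|\partial_iV|$, and let $B_i'$ be its value after $v_i$ is replaced by $-v_i$. By \eqref{eq:cavity},
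\[
(B_i-B_i')_+=VA_i\delta_i,\qquad\delta_i=\Big(1-\frac{\rho_i(-g_i'+2\vartheta u_iv_i)}{\rho_i(-g_i')}\Big)_+\in[0,1].
\]
The sign of $\partial_iV$ is $y_i$, which does not depend on $v$. By the symmetry of $v_i$,
\[
\Big|\frac{\partial V_1}{\partial u_i}\Big|=\frac\vartheta2\,\big|\E_v[v_i(B_i-B_i')]\big|\le\vartheta\,\E_v\big[|v_i|VA_i\delta_i\big].
\]
By Cauchy--Schwarz, $(\partial V_1/\partial u_i)^2/V_1\le\vartheta^2\E_v[Vv_i^2A_i^2\delta_i^2]$. Hence (F2) and H\"older's inequality bound the second term of \eqref{eq:kl} by
\[
\tfrac12\vartheta^2m\,\E[v_m^2A_m^2\delta_m^2]\le\tfrac12\vartheta^2ad\int(\E_gA_m^3)^{2/3}\,\big(\E_g[v_m^6\delta_m^6]\big)^{1/3}dg ,
\]
where on the right $u_m,v_m$ are independent standard Gaussians. The integral tends to zero by Proposition \ref{prop:aux}(a),(b) and dominated convergence.

\emph{Step 5: conclusion.} We have $\vartheta^2d=(4+o(1))\,t^2\log n/(aJ)^2$ and $aJ\sigma_a=1-\sigma_a^2$. Therefore
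\[
\mathrm{KL}(\Pp_{jk}\,\|\,\mathbb Q)\le\Big(\frac{2t^2}{1-\sigma_a^2}+o(1)\Big)\log n .
\]
There are $N^2$ hypotheses, and $\log N^2=(2-o(1))\log n$. By Fano's inequality, $(j,k)$ is identified with probability at most $t^2/(1-\sigma_a^2)+o(1)$. Finally, $\sigma_a\to0$ as $a\to\infty$.
\end{proof}

\subsection{Detection from the Mistakes of One SVM}

Fix an integer $q\ge2$ and take two disjoint subsamples of size $m'=\lfloor m/q\rfloor$. Let $\bar b$ be the unit normal of the homogeneous SVM on the first subsample, or any unit vector if that problem is infeasible. Put
\[
D(x)=\sign f(x)-\sign(\bar b^Tx).
\]
For a polynomial $p$, let $\Delta_p$ be the average of $Dp$ over the second subsample, minus its expectation given $\bar b$.

\begin{lemma}\label{lem:cv}
Let $\|W\|_F\le c_*\omega$. Let $\mathcal F$ be a deterministic family of at most $n^2$ polynomials of degree at most two and $L^2$ norm at most $2$. For each $\delta>0$ there is $K=K(\delta,q)$ such that, for large $n$, with probability at least $1-\delta$,
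\[
\max_{p\in\mathcal F}|\Delta_p|\le K\theta_*\qquad\text{and}\qquad\sum_{p\in\mathcal F}\Delta_p^2\le K|\mathcal F|\,n/m^2 .
\]
\end{lemma}

\begin{proof}
The first subsample is feasible w.h.p.\ by Theorem \ref{thm:sep}(a). Also $\Pp(\sign f\ne\sign s)\le\|W\|_F$. Two homogeneous halfspaces disagree with probability equal to their angle divided by $\pi$. So Lemma \ref{lem:loo} and Markov's inequality give $|\bar b-b|\le C\omega$ with probability at least $1-\delta/2$. Fix such a $\bar b$.

If $D(x)\ne0$, then $|s|\le|h(x')|+2|\bar b^Tx'|$. The right side is independent of $s$ and is $O(\omega)$ in every $L^l$. Integrating over $s$ first and using (F1), we get $\E|Dp|^l\le C_l\,\omega$ for each fixed $l$. The case $l=2$ and Markov's inequality give the second bound.

For the first bound, truncate $Dp$ at $n^{1/4}$. By the case $l=20$, w.h.p.\ the truncation affects no term for any $p\in\mathcal F$, and it changes the means by $o(1/m)$. A sum of $m'$ truncated terms has variance $O(n)$. By Bernstein's inequality, it deviates from its mean by at most $C\sqrt{n\log n}$ with probability $1-O(n^{-3})$. A union bound completes the proof.
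\end{proof}

\begin{theorem}[Detection in polynomial time]\label{thm:fast}
Take $q=2$, and let $\hat W$ be the average of $D(x)(xx^T-I)/(2\varphi_0)$ over the second subsample. For each $\delta>0$ there is $K$ such that, for large $n$ and $\|W\|_F\le c_*\omega$, with probability at least $1-\delta$,
\[
\max_{j,k}|\hat W_{jk}-W_{jk}|\le K\big(\theta_*+\|W\|_F^3\big).
\]
If $m\ge n^{5/4}$ and $(W,b)\in\mathcal P(5K\theta_*,c_*\omega)$, then on this event $\supp W=\{(j,k):|\hat W_{jk}|>2K\theta_*\}$.
\end{theorem}

\begin{proof}
Let $p(x)=x_jx_k-\one\{j=k\}$. Since $p$ is even, it is orthogonal to $\sign(\bar b^Tx)$ and to $\sign s$. Hence
\[
\E[Dp]=2\,\E\int_{-h(x')}^0\big[p(x')+s(b_jx_k'+b_kx_j')+s^2b_jb_k\big]\varphi(s)\,ds .
\]
The middle term contributes zero because $h$ is even in $x'$. By \eqref{eq:h} and (F1), the other two contribute $2\varphi_0W_{jk}+O(\|W\|_F^3)$. Lemma \ref{lem:cv} now gives the error bound. If $m\ge n^{5/4}$, then $\omega^3\le\sqrt n/m\le\theta_*$, and the last claim follows.
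\end{proof}

\begin{remark}
The class $\mathcal P(5K\theta_*,c_*\omega)$ contains Hessians with order $(\omega/\theta_*)^2\asymp n/\log n$ nonzero entries. Theorem \ref{thm:fast} finds all of them, while by Corollary \ref{cor:blind} a method that reduces to the SVM finds none.
\end{remark}

\subsection{Attaining the Constant}

\begin{theorem}[Matching upper bound]\label{thm:upper}
For all fixed $t>1$ and $L<\infty$,
\[
\lim_{n\to\infty}\mathsf D(t\theta_*,L\theta_*)=1 .
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

The procedure differs from that of Theorem \ref{thm:fast} in three ways. It replaces the SVM by a posterior mean, and it weights each point by a probit score. In addition, when it examines the entry $(j,k)$, it hides the two corresponding directions from the linear classifier. This last step provides the independence needed for a union bound over all entries with no loss in the constant.

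\section{Conclusion}\label{sec:conc}

Under (A1) and (A2), the threshold for consistent detection of the pattern of a small Hessian is $\theta_*$. It lies below the scale of linear separability by a factor of order $\sqrt{n/\log n}$. Linear separability of the training set is therefore not a sufficient reason to discard the quadratic terms. Table \ref{tab} summarizes the results.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Class of surfaces & Arbitrary methods & Methods reducing to the SVM\\
\hline\hline
$\mathcal P(t\theta_*,2\theta_*)$, $t<1$ & success at most $t^2+o(1)$ & zero Hessian w.h.p.\\
\hline
$\mathcal P(t\theta_*,L\theta_*)$, $t>1$ & success $1-o(1)$ & zero Hessian w.h.p.\\
\hline
$\mathcal P(5K\theta_*,c_*n/m)$, $m\ge n^{5/4}$ & success $1-\delta$, polynomial time & zero Hessian w.h.p.\\
\hline
\end{tabular}
\caption{Pattern detection under (A1) and (A2).}\label{tab}
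\end{table}

Several questions remain. We do not know whether the constant in $\theta_*$ can be attained in polynomial time, or how it changes when the number of entries grows polynomially. We have not shown that the success probability tends to zero below $\theta_*$. For \eqref{eq:l1} with intermediate values of $\lambda$, our only statement is the general bound of Theorem \ref{thm:lower}.

\appendix

\section{Proof of Proposition \ref{prop:aux}}\label{app:aux}

Let $\mu$ be the posterior of $\xi$ given the first $m-1$ observations. Let $\xi_-$ be its mean and $\sigma_-^2$ the trace of its covariance. Let $\hat\sigma^2$ be the trace of the covariance of the full posterior. By (F4), both covariances are at most $I/d$, so $\sigma_-,\hat\sigma\le1$. Also by (F4), $\rho_m$ is log-concave. Gaussian integration by parts gives
\begin{equation}\label{eq:eta}
\E[\eta_i\mid\text{data}]=\kappa\,\partial_iV/V,\qquad\text{and hence}\qquad\E_gA_m^l\le C_l\,d^{2l}\quad(l\ge1).
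\end{equation}

\emph{Step 1: the posterior is spread out.} The weights $Q=\prod_{i<m}(1+e^{-y_ig_i})^{-1}$ sum to one over all labelings, so $\Pp(V_{-m}\le e^{-d}Q)\le e^{-d}$. Condition on $\xi$ with $|\xi|\le2$; this excludes probability $e^{-cd}$. The factors of $Q$ are then independent. With $X_i=\xi^Tz_i+\kappa\eta_i$ and $\gamma\le Cd/m$, we have
\[
\E e^{-y_ig_i}\le\E e^{-|g_i|}+\E\big[e^{|g_i|}\one\{|g_i|\le|X_i|\}\big]\le Cd/m .
\]
So $\E[1/Q\mid\xi]\le e^{Cd}$. By Markov's inequality, $V_{-m}\ge e^{-Md}$ for a constant $M$, except with probability $Ce^{-cd}$.

On this event, $\mu$ is at most $e^{Md}$ times the prior. The prior gives mass at most $(c_1\sqrt e)^d$ to any ball of radius $c_1$. So there are constants $c_1,C_1$ such that
\begin{equation}\label{eq:spread}
\mu(|\xi|>C_1)\le e^{-d},\qquad\mu(B)\le e^{-d}\ \text{ for every ball $B$ of radius $c_1$}.
\end{equation}
In particular, $\sigma_-\ge c_1/2$ w.h.p.

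\emph{Step 2: the moment bound.} Suppose \eqref{eq:spread} holds. Let $1\le\Lambda\le d^{3/4}$, and draw $N_0=\lceil e^\Lambda\rceil$ independent points from $\mu$. They satisfy the hypotheses of (F3) except with probability $2N_0^2e^{-d}$. So their largest inner product with $z_m$ is at least $c_2\sqrt\Lambda$, except with probability $Ce^{-c\Lambda}$.

If $z_m$ is such that $\mu(\xi^Tz_m\ge c_2\sqrt\Lambda)<1/(2N_0)$, then this maximum falls short with conditional probability at least $1/2$. Such $z_m$ therefore have probability at most $Ce^{-c\Lambda}$. The same applies to $-z_m$. Since $\eta_m$ is symmetric, we conclude that, except with probability $Ce^{-c\Lambda}$, the density $\rho_m$ gives mass at least $1/(4N_0)$ to each of the half-lines $[c_2\sqrt\Lambda,\infty)$ and $(-\infty,-c_2\sqrt\Lambda]$.

Let $|g|\le c_2\sqrt\Lambda/2$. If $y_m=1$, then by \eqref{eq:cavity}, $A_m$ is the hazard rate of $\rho_m$ at $-g$. A log-concave density has a nondecreasing hazard rate, so
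\[
1/(4N_0)\le\exp(-A_mc_2\sqrt\Lambda/2).
\]
The case $y_m=-1$ is symmetric. Thus
\[
\Pp_g(A_m>C\sqrt\Lambda)\le Ce^{-c\Lambda}\qquad\text{for }C(1+g^2)\le\Lambda\le d^{3/4}.
\]
For $|g|\le d^{1/4}$ this gives $\E_gA_m^4\le C(1+g^4)$; the range $A_m>Cd^{3/8}$ is handled by Cauchy--Schwarz and \eqref{eq:eta}. For $|g|>d^{1/4}$, the bound \eqref{eq:eta} alone gives $\E_gA_m^4\le Cg^{32}$.

Next, \eqref{eq:cavity} gives $\E_gA_m=2\E\rho_m(-g)$, which is twice the unconditional density of $X_m$ at $-g$. With $R^2=|\xi|^2+\kappa^2$, this density is
\[
\E[\varphi(g/R)/R]\le e^{-|g|}\,\E[e^{R^2/2}/R]\le Ce^{-|g|}.
\]
By H\"older's inequality, $\E_gA_m^3\le(\E_gA_m)^{1/3}(\E_gA_m^4)^{2/3}\le Ce^{-c|g|}$. This is the first claim of (a).

\emph{Step 3: the density $\rho_m$ is nearly Gaussian.} We use the argument of Diaconis and Freedman \cite{DF}. Let $\xi,\xi'$ be independent with law $\mu$. By (F4),
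\begin{equation}\label{eq:shell}
\Var_\mu|\xi-\xi_-|^2\le4/d,\qquad\E_\mu\big[((\xi-\xi_-)^T(\xi'-\xi_-))^2\big]\le1/d .
\end{equation}
Let $\chi(k)=\E_\mu\exp(\mathrm ik(\xi-\xi_-)^Tz_m)$. Averaging over $z_m$ and using \eqref{eq:shell} gives
\[
\E_{z_m}\big|\chi(k)-e^{-k^2\sigma_-^2/2}\big|^2=\E_\mu e^{-k^2|\xi-\xi'|^2/2}-2e^{-k^2\sigma_-^2/2}\,\E_\mu e^{-k^2|\xi-\xi_-|^2/2}+e^{-k^2\sigma_-^2}=O(k^2/\sqrt d).
\]

It suffices to prove the remaining claims along a further subsequence of an arbitrary subsequence. Since $\E(\xi_-^Tz_m)^2\le1$, we may assume that $(\sigma_-,\xi_-^Tz_m)$ converges in law to a random pair $(\sigma,\zeta)$ with $c_1/2\le\sigma\le1$. By the last display, $\rho_m$ converges in law, jointly with this pair, to the density of $N(\zeta,\sigma^2)$ in the weak topology. By Skorokhod's representation and (F5), the convergence also holds uniformly and in $L^1((1+|x|)\,dx)$. This proves (b).

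We also need that one observation barely changes the posterior variance. Let $p=V/V_{-m}$, so that $\E_g[1/p]=2$. The full posterior is at most $\mu/p$. Hence $|\hat\xi-\xi_-|^2\le1/(pd)$, and \eqref{eq:shell} gives
\begin{equation}\label{eq:stable}
\E_g|\hat\sigma^2-\sigma_-^2|\le\E_g\Big[\frac{2}{p\sqrt d}+\frac1{pd}\Big]\to0 .
\end{equation}

\emph{Step 4: a dilation identity.} The posterior of $\Xi=(\xi,\eta_1,\dots,\eta_m)$ is its Gaussian prior conditioned on the polyhedron $\mathcal K$ on which all the slacks $y_i(g_i+\xi^Tz_i+\kappa\eta_i)$ are positive. The prior mass of $\mathcal K$ is $V$. Let $\ell_i$ be the posterior mean of the $i$th slack.

Replacing each $g_i$ by $g_i+\lambda y_i\ell_i$ dilates $\mathcal K$ by the factor $1+\lambda$ about the posterior mean of $\Xi$. We differentiate $\log V$ at $\lambda=0$ in two ways, by the chain rule and by a change of variables. This gives
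\begin{equation}\label{eq:dilate}
\sum_{i=1}^mA_i\ell_i=d(1-\hat\sigma^2)+\sum_{i=1}^m\big(1-\Var(\eta_i\mid\text{data})\big).
\end{equation}
The last sum is nonnegative by (F4). By \eqref{eq:eta} and Step 2, its expectation is $\kappa^2m\E A_m^2=O(\kappa^2d)$.

\emph{Step 5: passing to the limit.} Fix $g$ and put $u=(g+\zeta)/\sigma$. In the limit of Step 3, the label $y_m=y$ has probability $\Phi(yu)$, and then
\[
A_m=\frac{\varphi(u)}{\sigma\Phi(yu)},\qquad\ell_m=\sigma\Big(yu+\frac{\varphi(u)}{\Phi(yu)}\Big).
\]
Put $\iota(u)=\varphi(u)^2/(\Phi(u)\Phi(-u))$. The averages over $y$ of $A_m\ell_m$ and $A_m^2$ are $\iota(u)$ and $\iota(u)/\sigma^2$. Their integrals over $g$ are $J\sigma$ and $J/\sigma$.

Jensen's inequality gives $\E_g\ell_m^2\le C(1+g^2)$. Together with Step 2, this yields $\E_g(A_m\ell_m)^{6/5}\le Ce^{-c|g|}$. So both $A_m\ell_m$ and $A_m^2$ are uniformly integrable, with an envelope that is integrable in $g$.

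Let $F(x)=1-x^2-aJx$. Multiply \eqref{eq:dilate} by $F(\hat\sigma)/d$ and take expectations. By exchangeability and \eqref{eq:stable},
\[
\E[F(\sigma)(1-\sigma^2)]=\lim\int\frac md\,\gamma(g)\,\E_g[F(\hat\sigma)A_m\ell_m]\,dg=\E[F(\sigma)\,aJ\sigma].
\]
Thus $\E F(\sigma)^2=0$, that is, $\sigma=\sigma_a$ almost surely. It follows that $\int\E_gA_m^2\,dg\to J/\sigma_a$, which completes (a).

Finally, (F4) shows that $|\xi-\hat\xi|^2$ has posterior mean $\hat\sigma^2$ and posterior variance at most $4/d$. Since $\hat\sigma\to\sigma_a$ in probability, (c) follows. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

For an even, nonnegative, compactly supported Lipschitz function $w$, put
\[
J_1=\int\varphi\,w,\qquad J_2=\int\Phi(1-\Phi)\,w^2 .
\]
Cutting off $\varphi/(\Phi(1-\Phi))$ far from the origin makes both integrals arbitrarily close to $J$. Since $t>1$, we can therefore fix $w$, an integer $q\ge5$ and $\delta>0$ such that
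\begin{equation}\label{eq:choice}
2t\,\frac{q-3}{q}\,\frac{J_1}{J}>(2+\delta)\Big(\delta+\frac{q-3}{q-4}\,\frac{J_2}{J}\Big)^{1/2}.
\end{equation}
Put $\sigma=q\sigma_*/(q-4)$. Split the sample into $q$ parts of size $m'=\lfloor m/q\rfloor$. Two parts are used for a pilot estimate and one for validation. The other $q-3$ are called \emph{folds}.

\emph{Step 1: the pilot.} With $\bar b$ and $D$ as in Lemma \ref{lem:cv}, let $\check b$ be $\bar b$ plus the average of $D(x)x/(2\varphi_0)$ over the second part. We have $\E[\sign(\bar b^Tx)x]=2\varphi_0\bar b$. Since $h$ is even, we also have $\E[\sign f(x)\,x]=2\varphi_0\beta b$, where $\beta=\E e^{-h^2/2}\to1$. So $\check b$ has conditional mean $\beta b$.

Let $\Delta=\check b-\beta b$. Apply Lemma \ref{lem:cv} to the polynomials $x_1,\dots,x_n$ and $b^Tx$. For a large constant $K$, with probability as close to one as we wish,
\[
|\Delta|\le K\omega,\qquad\|\Delta\|_\infty+|b^T\Delta|\le K\theta_* .
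\]
The procedure below does not depend on $K$. It is thus enough to fix a pilot satisfying these bounds and to prove success w.h.p.\ over the remaining data.

Put $\tilde b=\check b/|\check b|$ and $\tilde P=I-\tilde b\tilde b^T$. Then $\beta\tilde Pb=-\Delta+(\tilde b^T\Delta)\tilde b$ and $|\tilde b^T\Delta|\le C(|b^T\Delta|+|\Delta|^2)$. By (A2),
\begin{equation}\label{eq:pilot}
|\tilde b-b|=O(\omega),\qquad\|\tilde Pb\|_\infty=O(\theta_*+\omega^2)=O(\omega n^{-\nu}).
\end{equation}

\emph{Step 2: hiding two directions.} The remaining steps are carried out separately for each pair $j\le k$. Let $e_j,e_k$ be the coordinate vectors, and consider the restriction of $\tilde P$ to their span. Let $E$ be the span of its left singular vectors with singular value at least $n^{-\nu/2}$, and let $\Pi$ be the orthogonal projection onto $E$. Then $E\perp\tilde b$. Every unit vector of $E$ is the image under $\tilde P$ of a vector in $\mathrm{span}(e_j,e_k)$ of norm at most $n^{\nu/2}$. So \eqref{eq:pilot} gives
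\begin{equation}\label{eq:Pi}
|\Pi b|=O(\omega n^{-\nu/2}),\qquad\Pi e_j=Pe_j+o(1),\qquad\Pi e_k=Pe_k+o(1).
\end{equation}

Write $x=g\tilde b+v+z$, where $v=\Pi x$ and $z$ lies in the orthogonal complement of $\tilde b$ and $E$. This complement has dimension $d\ge n-3$. The variables $g,v,z$ are independent, and
\[
f(x)/(b^T\tilde b)=g+\xi^Tz+R(x),\qquad|\xi|=O(\omega),\qquad\|R\|_{L^2}=O(\omega n^{-\nu/2}),
\]
where $R=(b^Tv+h)/(b^T\tilde b)$.

Let $\tau=\omega n^{-\nu/4}$. Call a point \emph{borderline} if $|g+\xi^Tz|\le\tau$, and put $y^\circ=\sign(g+\xi^Tz)$. The expected number of borderline points is at most $m\tau=n^{1-\nu/4}$. By (F1), $\Pp(|R|\ge\tau)$ is smaller than every power of $1/n$. In the analysis we may therefore redefine $y=y^\circ$ at all points that are not borderline.

\emph{Step 3: estimating $\xi$ without using $v$.} For each fold, use the other $q-4$ folds as a training set to build a list of candidates. Consider every $r\in\{i\sqrt n/m:1\le i\le n\}$ and every labeling $y'$ of the training set that differs from $y$ in at most $n^{1-\nu/5}$ places. For each of them, list $r$ times the posterior mean of Subsection \ref{sec:aux}, computed from the data $(g_i/r,z_i,y_i')$. Add the candidate $0$ and discard candidates of norm greater than one. By (A2), the list has $e^{o(n)}$ members.

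Let $\hat\xi$ be the candidate for which $\sign(g+\hat\xi^Tz)$ has the smallest error frequency $\hat e$ on the validation part. We claim that, for any one pair and fold,
\begin{equation}\label{eq:learn}
|\hat\xi-\xi|\le\sigma+o_{\Pp}(\omega),\qquad\pi\hat e=|\hat\xi-\xi|+o_{\Pp}(\omega).
\end{equation}

We first show that the list contains a good candidate. If $|\xi|\le\sigma$, take $0$. Otherwise choose $r$ in the grid within $\sqrt n/m$ of $|\xi|$. Let $\xi'$ have the direction of $\xi$ and an independent length distributed as that of a $N(0,r^2I_d/d)$ vector. Then $|\xi'-\xi|=O_{\Pp}(\sqrt n/m)$. The labeling
\[
y_i'=\sign(g_i+\xi'^Tz_i+r\kappa\eta_i)
\]
differs from $y^\circ$ in $O_{\Pp}(\sqrt n)$ places, so w.h.p.\ it is among those considered. The posterior mean commutes with rotations of $z$. Its distance to $\xi'$ therefore has the same law as if $\xi'$ were Gaussian.

The number $a=(q-4)m'r\varphi_0/d$ stays in a compact subset of $(0,\infty)$. By Proposition \ref{prop:aux}(c), applied along subsequences, the distance from this candidate to $\xi'$ is
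\[
r\sigma_a+o_{\Pp}(\omega)\le r/(aJ)+o_{\Pp}(\omega)\le\sigma+o_{\Pp}(\omega).
\]

Now consider validation. For a candidate $\xi''$, let $\alpha$ be the angle between $\tilde b+\xi''$ and $\tilde b+\xi$. Its number of disagreements with $y^\circ$ is binomial with mean $m'\alpha/\pi$. By Chernoff's bound and a union bound over the list, w.h.p.\ this number is $(1+o(1))m'\alpha/\pi+o(n)$ for all candidates at once. Replacing $y^\circ$ by $y$ changes it by $o(n)$. Moreover, $\alpha\le|\xi''-\xi|$, and the ratio of these two quantities tends to one when $\alpha=o(1)$. This proves \eqref{eq:learn}.

\emph{Step 4: the decision rule.} For a point $i$ in a fold, use the $\hat\xi$ and $\hat e$ of that fold. Draw an independent $\zeta_i\sim N(0,(\sigma^2-\pi^2\hat e^2)_+)$, and put
\[
u_i=\frac{g_i+\hat\xi^Tz_i+\zeta_i}{\sigma},\qquad\psi_i=\big(\one\{y_i=1\}-\Phi(u_i)\big)\,w(u_i).
\]
Let $p(x)=(\Pi x)_j(\Pi x)_k-\Pi_{jk}$, which depends only on $v$. Summing over all folds, put
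\[
T=\sum_i\psi_i\,p(x^{(i)}),\qquad B=\delta n+\sum_i\psi_i^2 .
\]
We declare $W_{jk}\ne0$ if and only if $|T|>(2+\delta)\sqrt{B\log n}$. For the analysis, write $T=T_0+T_1$, where $T_1$ collects the borderline points. Steps 5 and 6 do not use \eqref{eq:learn}.

\emph{Step 5: the term $T_0$.} Condition on all $g_i$ and $z_i$, on the auxiliary randomness, and on all borderline points. This determines every label, and hence every $\psi_i$. The vectors $v_i$ at the other points remain independent standard Gaussian vectors in $E$.

The polynomial $p$ has mean zero and variance $\Pi_{jj}\Pi_{kk}+\Pi_{jk}^2$. For $j\ne k$ this is at most $1$, because $I-\Pi\succeq0$ gives $\Pi_{jk}^2\le(1-\Pi_{jj})(1-\Pi_{kk})$. For $j=k$ it is at most $2$. The $\psi_i$ are bounded and $B\ge\delta n$. So Bernstein's inequality gives
\[
\Pp\big(|T_0|>(2+\delta/2)\sqrt{B\log n}\big)\le
\begin{cases}
2n^{-(2+\delta/2)^2/2+o(1)}=o(n^{-2}),&j\ne k,\\
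2n^{-(2+\delta/2)^2/4+o(1)}=o(n^{-1}),&j=k .
\end{cases}
\]

\emph{Step 6: the term $T_1$.} Consider one fold and condition on its $\hat\xi$ and $\hat e$. Its contributions to $T_1$ are then independent and identically distributed. Being borderline is independent of $v$, so their $l$th absolute moments are at most $\tau\,l!\,C^l$. By Bernstein's inequality, their sum is within $o(\sqrt n)$ of its mean with probability $1-o(n^{-2})$.

Points that are not borderline contribute zero to $\E[\psi p]$. The mean of the sum is therefore $m'\E[\psi p]$, and we may compute it with the original labels at negligible cost. If $y$ is replaced by $\sign s$, then $\psi$ is odd in $(x,\zeta)$ while $p$ is even, so the expectation vanishes. Subtracting this zero term gives
\[
\E[\psi p]=\E\int_{-h(x')}^0w\big(u(x'+sb)\big)\,p(x'+sb)\,\varphi(s)\,ds=\varphi_0\,\E\big[h\,w(u(x'))\,p(x')\big]+O(\theta_*^2/\sigma).
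\]
Here $u(x)=(\hat b^Tx+\zeta)/\sigma$ with $\hat b=\tilde b+\hat\xi$, and the error term is $o(\theta_*)$.

Define
\[
u'=\big(((I-\Pi)P\hat b)^Tx+\zeta\big)/\sigma,
\]
which is independent of $v$. Since $\Pi\hat b=0$, we have $\Pi P\hat b=-(\hat b^Tb)\Pi b$, and this has norm $o(\sigma)$ by \eqref{eq:Pi}. Thus $u(x')-u'$ and $p(x')-p(x)$ are $o(1)$ in every $L^l$. Next, $p$ is orthogonal to affine functions of $v$, so
\[
\E[hp\mid(I-\Pi)x]=(\Pi W\Pi)_{jk}=W_{jk}+o(\theta_*),
\]
by \eqref{eq:Pi} and $PWP=W$. We conclude that, uniformly in $j,k,\hat\xi$ and $\hat e$,
\begin{equation}\label{eq:mean}
\E[\psi p]=\varphi_0W_{jk}\,\E w(u')+o(\theta_*).
\end{equation}

If $W_{jk}=0$, it follows that $T_1=o(\sqrt{n\log n})$ with probability $1-o(n^{-2})$. Combining this with Step 5 and a union bound, w.h.p.\ no zero entry is declared nonzero.

\emph{Step 7: the nonzero entries.} There are at most $L^2$ of them, so \eqref{eq:learn} holds for all of them and all folds simultaneously. In each fold, $X=(\hat\xi-\xi)^Tz+\zeta$ is then a centered Gaussian variable with variance $(1+o(1))\sigma^2$. Also $P\hat b=\hat\xi-\xi+o(\sigma)$. Hence $\Var u'\to1$ and $\E w(u')\to J_1$.

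Given $z$ and $\zeta$, the variable $u$ has density $\sigma\varphi(\sigma u-\hat\xi^Tz-\zeta)$. This is at most $\sigma\varphi_0$, and it equals $(1+o_{\Pp}(1))\sigma\varphi_0$ on the support of $w$. Moreover, $y^\circ=1$ exactly when $X/\sigma<u$, and $y\ne y^\circ$ has probability $o(\sigma)$. Therefore $\E\psi^2=(1+o(1))\sigma\varphi_0J_2$. Chebyshev's inequality, applied in each fold, gives
\[
B=\Big(\delta+\frac{q-3}{q-4}\,\frac{J_2}{J}+o_{\Pp}(1)\Big)\,n .
\]
The conditional variance of $T_0$ is at most $2B$, so $T_0=O_{\Pp}(\sqrt n)$. By \eqref{eq:mean} and $|W_{jk}|\ge t\theta_*$,
\[
|T|\ge\Big(2t\,\frac{q-3}{q}\,\frac{J_1}{J}-o_{\Pp}(1)\Big)\sqrt{n\log n}.
\]
By \eqref{eq:choice}, w.h.p.\ every nonzero entry is declared nonzero. \qed

\end{document}
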